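\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\g}{\gamma}
\newcommand{\mm}{\mu_{\min}}

\title{The Optimal Relaxation Factor for Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discounted Markov Decision Process (MDP) with effective horizon $H$, Q-learning needs a factor $H$ more samples than the best estimator. Successive Over-Relaxation (SOR) Q-learning changes its update through one scalar, the relaxation factor $w$. It was introduced for $w$ up to a threshold that exceeds one only when every state-action pair has a self-loop, and its rate of convergence was left open. We determine the worst-case rate, up to absolute constants, for every $w\ge1$ and without self-loops. With the best step-size sequence and a growing number $N$ of samples per pair, the squared error of the last value iterate is of order $H^3\max\{H/w,w/H\}/N$. The squared loss of the greedy policy is of order $H^3\max\{1,H/w\}^2/N$. The optimal relaxation factor is therefore of order $H$. With this choice, and after a polynomial burn-in, the last iterate and its policy attain the minimax rate with no extra logarithmic factor, and with no batching, averaging or variance reduction. The upper bounds hold along a single Markovian trajectory. They rest on a concentration inequality for convex functions of a rotating Gaussian vector.
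\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} difficulty of a Markov Decision Process (MDP) with discount factor $\alpha$ grows with the effective horizon $H=1/(1-\alpha)$. When the model is known, Successive Over-Relaxation (SOR) with a factor $w$ lowers the contraction factor of value iteration from $\alpha$ to $1-w/H$ \cite{reetz}. This requires
\[
w\le w^*=\min_{i,a}\frac{1}{1-\alpha p(i|i,a)},
\]
so a single state-action pair without a self-loop removes the gain. In \cite{sor}, Kamanchi, Diddigi and Bhatnagar carry this idea over to Q-learning \cite{watkins}. They prove almost sure convergence for $w\le w^*$, observe a speed-up in experiments, and ask for the rate of convergence.

The contraction factor cannot settle this question. With a single action, SOR Q-learning with step-size $\g$ is just Q-learning with step-size $w\g$. In this paper, we show that with several actions the speed-up is real, that it does not need self-loops, and that it continues beyond $w^*$ until $w$ reaches the order of $H$. Table~\ref{tab} gives the rates.

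\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $1\le w\le H$ & $w=H$ & $w\ge H$ & Best estimator\\ \hline
Last value iterate & $H^4/w$ & $H^3$ & $H^2w$ & $H^3$\\ \hline
Greedy policy & $H^5/w^2$ & $H^3$ & $H^3$ & $H^3$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Worst-case squared error times the number of samples per pair (Corollary~\ref{cor})}
\label{tab}
\end{table}

We now review the earlier work. The minimax number of non-adaptive samples per pair for finding an $\epsilon$-optimal policy with probability $1-\delta$ is of order $H^3\epsilon^{-2}\log(|S||A|/\delta)$, and it is attained by solving the empirical model \cite{azar,zurek}. In \cite{li}, Q-learning is shown to need $\widetilde\Theta(H^4\epsilon^{-2})$ samples per pair to estimate the values. Model-free algorithms reach $\widetilde O(H^3\epsilon^{-2})$ by working in epochs with variance reduction \cite{sidford,wainwright,jin}. This has been done along a trajectory in \cite{liasync} and for the whole range of $\epsilon$ in \cite{chen}. Zap Q-learning \cite{zap} and averaged Q-learning \cite{pr} are asymptotically efficient under conditions such as uniqueness of the optimal policy. SOR has been combined with speedy and double Q-learning in \cite{gsql,dsor}, again with $w$ tied to $w^*$.

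The SOR update also coincides with Baird's advantage learning \cite{baird}, which is related to the schemes of \cite{dpp,vieillard}. The result closest to ours belongs to this line. In \cite{kozuno}, Kozuno et al.\ study a synchronous iteration that, in our notation, has $w\g=1$ and $w=H^2$ and averages $\widetilde O(H\epsilon^{-2})$ fresh samples in every update. They show that its last policy is minimax optimal up to logarithmic factors when $\epsilon\le1/H$. Unlike \cite{kozuno} and the variance-reduced methods, the algorithm studied here updates after each transition and has no parameter that depends on $\epsilon$, $\delta$ or the sampling distribution. Unlike \cite{zap,pr}, we assume nothing about the optimal policy. Our contributions are the following:
\begin{itemize}
\item We prove finite-time bounds for the last iterate of SOR Q-learning and for its greedy policy, along a single trajectory, for all $w\ge1$ (Theorem~\ref{main}). Almost sure convergence for all $w\ge1$ follows.
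\item We prove lower bounds, under synchronous sampling, for all deterministic step-size sequences with $w\g_k\le1$ (Theorem~\ref{lower}). They match the upper bounds up to absolute constants. In particular, the value iterates have the minimax rate if and only if $w$ is of order $H$.
\item For $w=H$ our bound matches the lower bound of \cite{zurek}, including its logarithm. To our knowledge, earlier model-free guarantees of this kind lose logarithmic factors in $H$ or $1/\epsilon$. The bound also adapts to the span of the optimal value function.
\item We prove a Gaussian inequality for convex functions (Lemma~\ref{gauss}). It controls the Bellman residual a factor $\sqrt H$ better than the contraction property does.
\end{itemize}
Our upper bounds need a burn-in. For $w=H$ and mixing time $\tau$ they cover $\epsilon\le1/(H\tau)$, up to logarithmic factors. This is the range of \cite{kozuno} when $\tau=1$, and it is narrower than that of the variance-reduced methods.

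Section II fixes the notation and Section III describes the algorithm. The upper bounds are proved in Section IV and the lower bounds in Section V. Section VI lists open questions.

\section{Background and Preliminaries}
Let $(S,A,p,r,\alpha)$ be a finite MDP with $|r(i,a,j)|\le1$ and $1/2\le\alpha<1$. We write $x=(i,a)$ for a state-action pair, $D=|S||A|$ for the number of pairs, $r(x)$ for the mean reward and $(Pv)(x)=\sum_jp(j|x)v(j)$. The max-norm is $\|\cdot\|$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

For a policy $\pi:S\to A$ and a function $g$ on pairs, let $g^\pi(i)=g(i,\pi(i))$. The policy has transition matrix $P^\pi$ and value $V^\pi=(I-\alpha P^\pi)^{-1}r^\pi$. Let $V^*$ be the optimal value function, and define the gaps
\[
\Delta(x)=V^*(i)-r(x)-\alpha(PV^*)(x).
\]
The Bellman equation says that $\min_a\Delta(i,a)=0$ for all $i$. We also have
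\begin{equation}\label{loss}
V^*-V^\pi=(I-\alpha P^\pi)^{-1}\Delta^\pi .
\end{equation}
The SOR Q-values of \cite{sor} are
\[
Q^*_w(x)=w\big(r(x)+\alpha(PV^*)(x)\big)+(1-w)V^*(i)=V^*(i)-w\Delta(x).
\]
Let $\sigma^2(x)$ be the variance of $r(x,j)+\alpha V^*(j)$ for $j\sim p(\cdot|x)$. The total variance of the MDP is
\[
\Sigma=\max_\pi\big\|(I-\alpha P^\pi)^{-1}(\sigma^2)^\pi\big\|.
\]

We consider two sampling models.
\begin{itemize}
\item \emph{Trajectory.} Actions are drawn from a fixed stationary randomized policy, from an arbitrary initial state. The visited pairs $x_0,x_1,\dots$ form an irreducible aperiodic chain on $S\times A$, with stationary distribution $\mu$ and $\mm=\min_x\mu(x)$. The mixing time $\tau$ is the least $t\ge1$ for which every $t$-step distribution is within $1/4$ of $\mu$ in total variation.
\item \emph{Synchronous.} Every pair is visited at every step and receives an independent next state. Here we set $\mu(x)=\mm=\tau=1$.
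\end{itemize}
In both models $\chi_k(x)$ is the indicator that $x$ is visited at step $k$, and $m_k(x)=\sum_{l<k}\chi_l(x)$. The $\sigma$-field $\F_k$ contains the pairs visited at step $k$ and everything before them, but not their next states.

\section{Proposed Algorithm}
Algorithm~\ref{alg} is the update rule of \cite{sor}. We change only its parameters: any $w\ge1$ is allowed, and the step-size is determined by
\[
K=\max\{H,w\},\qquad b=4K,\qquad c=b/w\ge4 .
\]
We write $V_k(i)=\max_aQ_k(i,a)$, and $\pi_k$ denotes a policy that is greedy for $Q_k$.

\begin{algorithm}[h]
\caption{SOR Q-learning with an arbitrary relaxation factor}\label{alg}
\textbf{Input:} $w\ge1$ (the recommended choice is $w=H$)\\
\textbf{Output:} $V_n$ and $\pi_n$, at any time $n$
\begin{algorithmic}[1]
\State $Q_0=0$
\For{$k=0,1,2,\dots$}
\State $Q_{k+1}=Q_k$
\For{each pair $x=(i,a)$ visited at step $k$, with next state $j$}
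\State $\g=c/(m_k(x)+b)$
\State $Q_{k+1}(x)=(1-\g)Q_k(x)+\g\big[w\big(r(x,j)+\alpha V_k(j)\big)+(1-w)V_k(i)\big]$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The role of $w$ is visible when the update is written as
\begin{equation}\label{split}
Q_{k+1}(x)=(1-w\g)V_k(i)+w\g\big(r(x,j)+\alpha V_k(j)\big)-(1-\g)\big(V_k(i)-Q_k(x)\big).
\end{equation}
Values propagate with step-size $w\g$, while the differences between actions are averaged with step-size $\g$. After $N$ visits, the first step-size must be at least of order $H/N$ for the initial condition to be forgotten. The second should be of order $1/N$ if the comparison of actions is to use most of the data. The choice $w=H$ meets both requirements.

\section{Convergence Analysis}
We first show that a running average of the value iterates solves a perturbed value iteration in continuous time. We then analyze this equation for a Gaussian perturbation, and finally show that the true perturbation is close to a Gaussian one. The errors are denoted by
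\[
v_k=V_k-V^*,\qquad y_k=(Q_k-Q_w^*)/w .
\]

\begin{lemma}\label{bounded}
For all $k$, $\|V_k\|\le H$, $\|v_k\|\le 2H$ and $\|y_k\|\le4H$. An update with step-size $\g$ changes its entry of $Q_k$ by at most $4Hw\g$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\|V_k\|\le H$. Since $w\g\le1$ and $1+\alpha H=H$, the first two terms of \eqref{split} add up to a number in $[-H,H]$. The last term is nonpositive, and it vanishes for a greedy action. So no entry of $Q_{k+1}$ exceeds $H$, and an entry that was greedy is still at least $-H$. Hence $\|V_{k+1}\|\le H$. The bracket in Algorithm~\ref{alg} is then bounded by $2wH$, and so are $Q_k$ and $Q^*_w$. The remaining claims follow.
\end{IEEEproof}

The next lemma is a form of the total variance bound of \cite{azar}; see \cite{zurek} for bounds in terms of the span $\mathrm{sp}(V^*)=\max V^*-\min V^*$.

\begin{lemma}\label{variance}
We have $\max_x\sigma^2(x)\le\Sigma\le4H(1+\mathrm{sp}(V^*))\le10H^2$.
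\end{lemma}
\begin{IEEEproof}
Let $\bar V=\max V^*-V^*$ and $Y=\max V^*-r(x,j)-\alpha V^*(j)$. Then $\E Y=\bar V(i)+\Delta(x)\ge\bar V(i)\ge0$ and $|Y-\alpha\bar V(j)|\le2$. Therefore
\[
\sigma^2(x)=\E Y^2-(\E Y)^2\le4+4\,\mathrm{sp}(V^*)+\alpha(P\bar V^2)(x)-\bar V^2(i).
\]
Applying $(I-\alpha P^\pi)^{-1}$ gives the middle inequality. The other two are immediate.
\end{IEEEproof}

Throughout this section a real step index $s\ge1$ is tied to the quantities
\[
t=b\log s,\qquad N=\mm s,\qquad \eta=c/N=4K/(wN).
\]
A dot denotes $d/dt$. For $u\in\R^S$ and $g\in\R^{S\times A}$ define
\[
\cR(u,g)(i)=\max_a\big(g-\Delta+\alpha Pu\big)(i,a)-u(i),\qquad
(\cL u)(x)=\alpha(Pu)(x)-(1-1/w)u(i).
\]
Note that $\cR(0,0)=0$ and
\begin{equation}\label{lip}
\|\cR(u,g)-\cR(u',g')\|\le2\|u-u'\|+\|g-g'\|.
\end{equation}
We call the equation $\dot u=\cR(u,g(t))$ the \emph{flow with input $g$}. The following identity adapts the error-averaging idea of \cite{dpp,vieillard,kozuno} to asynchronous updates.

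\begin{lemma}\label{identity}
Fix an integer $n_0\ge1$ and let $t_0=b\log n_0$. For $t\ge t_0$ let $v(t)=v_{\lfloor s\rfloor}$ and $y(t)=y_{\lfloor s\rfloor}$. Define $u$ and $Z$ by
\[
w\dot u=v-u,\qquad u(t_0)=0,\qquad Z=y-\cL u .
\]
Then $v=u+w\cR(u,Z)$ for all $t\ge t_0$, so $u$ solves the flow with input $Z$. The greedy actions of $Q_{\lfloor s\rfloor}$ are the maximizers in $\cR(u,Z)$.
\end{lemma}
\begin{IEEEproof}
We have
$Q_{\lfloor s\rfloor}(x)-V^*(i)=w(y-\Delta)(x)=w(Z-\Delta+\alpha Pu)(x)-(w-1)u(i)$.
Take the maximum over $a$.
\end{IEEEproof}

\begin{lemma}\label{flow}
Let $u,u'$ solve the flow on $[t_0,T]$ with square integrable inputs $g,g'$, and suppose that $|g-g'|(t,x)\le\sigma(x)\varphi_1(t)+\varphi_2(t)$. Then
\[
\|u(T)-u'(T)\|\le e^{-\frac{T-t_0}{H}}\|u(t_0)-u'(t_0)\|
+\Big(\Sigma\int_{t_0}^Te^{-\frac{T-t}{H}}\varphi_1^2\,dt\Big)^{1/2}
+\int_{t_0}^Te^{-\frac{T-t}{H}}\varphi_2\,dt .
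\]
Moreover, if $u(t_0)=0$, each coordinate of $u(T)$ is a convex function of $g$.
\end{lemma}
\begin{IEEEproof}
Let $\pi_t$ select the first maximizer in $\cR(u(t),g(t))$. Then $z=u-u'$ satisfies
\[
\dot z\le(\alpha P^{\pi_t}-I)z+\varphi_1\sigma^{\pi_t}+\varphi_2 .
\]
Fix a state $i$. Let the row vector $\nu_t$ solve $\dot\nu_t=\nu_t(I-\alpha P^{\pi_t})$, with $\nu_T$ the unit mass at $i$. For $t\le T$ it is nonnegative and has total mass $e^{-(T-t)/H}$. Hence
\[
z(T,i)\le\nu_{t_0}z(t_0)+\int_{t_0}^T\nu_t\big(\varphi_1\sigma^{\pi_t}+\varphi_2\big)\,dt .
\]
Let $\psi$ be the optimal value function for the reward $\sigma^2$. Then $0\le\psi\le\Sigma$ and
\[
\frac{d}{dt}\nu_t\psi=\nu_t(I-\alpha P^{\pi_t})\psi\ge\nu_t(\sigma^2)^{\pi_t},
\]
so $\int\nu_t(\sigma^2)^{\pi_t}dt\le\Sigma$. The Cauchy--Schwarz inequality now gives the required upper bound on $z(T,i)$. Exchanging $u$ and $u'$ gives the lower bound.

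For the last claim, write the flow as
\[
u(t,i)=\int_{t_0}^te^{-(t-t')}\max_a\big(g(t')-\Delta+\alpha Pu(t')\big)(i,a)\,dt'.
\]
The right side is jointly convex in $(g,u)$ and nondecreasing in $u$. So the Picard iterates started from zero are convex in $g$, and they converge to $u$.
\end{IEEEproof}

By Lemma~\ref{identity}, the last iterate has error $u+w\dot u$, so we need a sharp bound on the residual $\dot u$. It will come from the next lemma. The Maurey--Pisier argument \cite{pisier} treats the case in which $f$ depends on half of the coordinates and $J$ exchanges the two halves. There $\nabla f$ is independent of the velocity with which it is paired. Here there is no independence, and convexity takes its place. The change of variables in the proof is a finite-dimensional anticipative Girsanov transformation; see \cite{uz}.

\begin{lemma}\label{gauss}
Let $f:\R^m\to\R$ be convex, let $J$ be an antisymmetric matrix, and suppose that $|f(z+Jz')-f(z)|\le\varrho\|z'\|_2$ for all $z,z'$. If $\zeta$ is a standard Gaussian vector, then for all real $\theta$ and $h$,
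\[
\E\exp\Big(\theta\big(f(e^{hJ}\zeta)-f(\zeta)\big)\Big)\le e^{\theta^2h^2\varrho^2/2}.
\]
\end{lemma}
\begin{IEEEproof}
Convolution with a smooth density of compact support preserves the hypotheses. By Fatou's lemma we may therefore assume that $f$ is smooth. Then $\|J\nabla f\|_2\le\varrho$.

If $M$ is positive semidefinite, then $M^{1/2}JM^{1/2}$ is antisymmetric, and so
\[
\det(I+\theta JM)=\det(I+\theta M^{1/2}JM^{1/2})\ge1 .
\]
Let $\Phi(z)=z+\theta J\nabla f(z)$. Taking $M=\nabla^2f(z)$ shows that the Jacobian determinant of $\Phi$ is at least one. Also $\Phi(z)-\Phi(z')=(I+\theta JM)(z-z')$, where $M$ is the mean of $\nabla^2f$ over the segment from $z'$ to $z$. So $\Phi$ is injective. By the change of variables formula,
\[
\int e^{-\|\Phi(z)\|_2^2/2}\,dz\le(2\pi)^{m/2}.
\]
Since $\|\Phi(z)\|_2^2\le\|z\|_2^2-2\theta\langle\nabla f(z),Jz\rangle+\theta^2\varrho^2$, we obtain
\begin{equation}\label{mgf}
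\E\exp\big(\theta\langle\nabla f(\zeta),J\zeta\rangle\big)\le e^{\theta^2\varrho^2/2}.
\end{equation}
Each $\zeta_t=e^{thJ}\zeta$ is standard Gaussian, and $f(\zeta_1)-f(\zeta_0)=\int_0^1h\langle\nabla f(\zeta_t),J\zeta_t\rangle\,dt$. Apply Jensen's inequality, and then \eqref{mgf} with $\theta h$ in place of $\theta$.
\end{IEEEproof}

Let $W_x$, $x\in S\times A$, be independent standard Brownian motions. Define the Gaussian input
\begin{equation}\label{G}
G(t,x)=\frac{\sigma(x)}{\mu(x)}\int_0^s\frac{c\,(s')^{c-1}}{s^c}\,dW_x\big(\mu(x)s'\big).
\end{equation}
Its covariance at indices $s_1\le s_2$ is $\sigma^2(x)c^2s_1^{c-1}/\big((2c-1)\mu(x)s_2^c\big)$. Therefore
\begin{equation}\label{OU}
G(t,x)=\tilde\sigma(x)\sqrt{\eta(t)}\,X(t,x),\qquad0\le\tilde\sigma\le\sigma,
\end{equation}
where the $X(\cdot,x)$ are independent stationary Gaussian processes with covariance $e^{-\lambda|t-t'|}$, and $\lambda=(c-\frac12)/b\le1/w$. We extend $X$ to negative times by stationarity. Let $\bar u$ solve the flow with input $G$ and $\bar u(0)=0$. For a random vector $Y$ write $|Y|_q=(\E\|Y\|^q)^{1/q}$.

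\begin{lemma}\label{gflow}
Let $q\ge\max\{2,\log D\}$, $T\ge b\log K$ and $\eta=\eta(T)$. Then
\[
|X(T)|_q\le C\sqrt q,\qquad|\bar u(T)|_q\le C\sqrt{qH\Sigma\eta},\qquad|\dot{\bar u}(T)|_q\le C\sqrt{q\Sigma\eta/w}.
\]
\end{lemma}
\begin{IEEEproof}
Since $D^{1/q}\le e$, a vector with at most $D$ coordinates, each sub-Gaussian with parameter $\varrho$, has $|Y|_q\le C\varrho\sqrt q$. This gives the first bound. As $\eta(t)=\eta e^{(T-t)/b}$ and $b\ge4H$,
\begin{equation}\label{decay}
e^{-(T-t)/H}\eta(t)\le\eta\,e^{-(T-t)/(2H)}\qquad(t\le T).
\end{equation}
Apply Lemma~\ref{flow} with $u'=0$, $g'=0$ and $\varphi_1=\sqrt{\eta(t)}\|X(t)\|$. Minkowski's inequality and \eqref{decay} give the second bound. We prove the third in three steps.

\emph{Step 1: a shift in time is a rotation.} For a path $Y$, let $\Psi(Y)\in\R^S$ be the solution at time $T$ of the flow started from zero at time $0$, with input $\tilde\sigma(x)\sqrt{\eta(t)}\,Y(t,x)$. Thus $\Psi(X)=\bar u(T)$. By Lemma~\ref{flow} and \eqref{decay}, the coordinates of $\Psi$ are convex and
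\begin{equation}\label{L2}
\|\Psi(Y+Y')-\Psi(Y)\|^2\le\Sigma\eta\sum_x\int_0^TY'(t,x)^2\,dt .
\end{equation}
Put $\Theta=T+1$ and $\omega_k=\pi k/\Theta$. On $[-\Theta,\Theta]$ we have the Fourier expansion $e^{-\lambda|t|}=\sum_{k\ge0}a_k^2\cos\omega_kt$, where
\[
a_0^2=\frac{1-e^{-\lambda\Theta}}{\lambda\Theta},\qquad
a_k^2=\frac{2\lambda\big(1-(-1)^ke^{-\lambda\Theta}\big)}{\Theta(\lambda^2+\omega_k^2)}\quad(k\ge1).
\]
In particular $a_k^2\omega_k^2\le4\lambda/\Theta$. For an array $z=(z^1_{k,x},z^2_{k,x})$ with $0\le k\le m$, define
\[
Y_z(t,x)=\sum_{k=0}^ma_k\big(z^1_{k,x}\cos\omega_kt+z^2_{k,x}\sin\omega_kt\big).
\]
Let $J$ map each $(z^1_{k,x},z^2_{k,x})$ to $\omega_k(z^2_{k,x},-z^1_{k,x})$. Then $J$ is antisymmetric, $Y_{Jz}=\dot Y_z$ and $Y_{e^{-hJ}z}=Y_z(\cdot-h)$. Parseval's identity on $[-\Theta,\Theta]$ gives $\sum_x\int_0^TY_{Jz}^2\,dt\le4\lambda\|z\|_2^2$. By \eqref{L2}, Lemma~\ref{gauss} applies to each coordinate of $z\mapsto\Psi(Y_z)$, with $\varrho^2=4\Sigma\eta/w$.

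As $m\to\infty$, $Y_\zeta$ converges in mean square on $[-1,T]$ to a process with the law of $X$. By \eqref{L2} and Fatou's lemma,
\begin{equation}\label{shift}
|\Psi(X(\cdot-h))-\Psi(X)|_q\le C\sqrt{q\Sigma\eta/w}\qquad(0\le h\le1).
\end{equation}

\emph{Step 2: increments of $\bar u$.} The function $t\mapsto\bar u(t-h)$, extended by zero to $[0,h]$, solves the flow with input $G(t-h)\mathbf 1\{t\ge h\}$. This input differs from the one defining $\Psi(X(\cdot-h))$ by at most
\[
\sigma(x)\sqrt{\eta(t)}\,\|X(t-h)\|\,\big(1/b+\mathbf 1\{t\le1\}\big).
\]
Lemma~\ref{flow} and \eqref{decay} give
\[
|\bar u(T-h)-\Psi(X(\cdot-h))|_q\le C\sqrt{q\Sigma\eta}\,\big(\sqrt H/b+e^{-T/(4H)}\big).
\]
Both terms in the last bracket are at most $w^{-1/2}$. Together with \eqref{shift}, this shows that $|\bar u(T)-\bar u(T-h)|_q\le C\sqrt{q\Sigma\eta/w}$. The same bound holds for $|G(T)-G(T-h)|_q$, by \eqref{OU}, $\sigma^2\le\Sigma$ and $\lambda\le1/w$.

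\emph{Step 3: the derivative.} By \eqref{lip} and Step 2, this bound also holds for $|\dot{\bar u}(T)-\dot{\bar u}(T-h)|_q$. The claim now follows from
\[
\dot{\bar u}(T)=\bar u(T)-\bar u(T-1)+\int_0^1\big(\dot{\bar u}(T)-\dot{\bar u}(T-h)\big)\,dh .
\]
\end{IEEEproof}

Lemma~\ref{flow} alone would give \eqref{shift} with an extra factor $\sqrt H$. The resulting bound on $\|v_n\|^2$ would be no better than $H^4/N$, whatever the value of $w$.

To compare $Z$ with $G$ we use two classical results.

\begin{theorem}\label{tools}
(a) (Freedman \cite{freedman}.) Consider a finite sum of martingale differences bounded by $R$, and let $\Gamma,\theta>0$. The probability that the conditional variances add up to at most $\Gamma$ while the sum exceeds $\sqrt{2\Gamma\theta}+R\theta$ in absolute value is at most $2e^{-\theta}$.

(b) (Sakhanenko \cite{sakh}; see also \cite{zaitsev}.) Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with mean zero, variance $\sigma^2$ and $|\xi_k|\le R$. On an enlarged probability space there is a standard Brownian motion $W$ with
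\[
\E\exp\Big(\frac1{CR}\max_{m\le n}\Big|\sum_{k\le m}\xi_k-\sigma W(m)\Big|\Big)\le1+\sqrt n .
\]
\end{theorem}

Fix $n\ge1/\mm$ and $\delta\in(0,1)$, and let $\ell=\log(8Dn/\delta)$. We write $Y\preceq Y'$ for $Y\le C\ell^CY'$. This notation will be used only for lower order terms. Let $\bar\tau=\tau\lceil\log_2(2n/\mm)\rceil$, so that $\bar\tau\preceq\tau$. In Lemma~\ref{identity} we take
\[
n_0=\big\lceil C_1\ell^{C_1}K\tau/\mm\big\rceil
\]
for a large absolute constant $C_1$, and we assume that $n\ge n_0$.

We will invoke tail bounds at most $(8Dn)^C$ times, each with failure probability $\frac\delta2(8Dn)^{-C}$. All statements involving $\preceq$ are made on the event that none of them fails, which has probability at least $1-\delta/2$. Sometimes a summand is known to be bounded only on this event, through a condition that is determined by the past. We then apply the tail bound after replacing by zero the summands for which that condition fails.

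\begin{lemma}\label{sampling}
Fix $x$. For $\bar\tau\le k<n$ let $h_k$ be $\F_{k-\bar\tau}$-measurable, with deterministic bounds $|h_k|\le\bar h_k$. Then
\[
\Big|\sum_k\Big(\frac{\chi_k(x)}{\mu(x)}-1\Big)h_k\Big|\preceq\Big(\frac{\tau}{\mu(x)}\sum_k\bar h_k^2\Big)^{1/2}+\frac{\tau}{\mu(x)}\max_k\bar h_k .
\]
\end{lemma}
\begin{IEEEproof}
The sum vanishes in the synchronous model. On a trajectory, the distance to stationarity after $j\tau$ steps is at most $2^{-j}$ \cite{levin}. So $\bar\chi_k=\E[\chi_k(x)|\F_{k-\bar\tau}]$ is within $\mu(x)/n$ of $\mu(x)$, and replacing $1$ by $\bar\chi_k/\mu(x)$ changes the sum by at most $\max_k\bar h_k$. Within each residue class modulo $\bar\tau$, the new summands are martingale differences. They are bounded by $\bar h_k/\mu(x)$ and have conditional variances at most $2\bar h_k^2/\mu(x)$. Apply Theorem~\ref{tools}(a) to each class and add the results using the Cauchy--Schwarz inequality.
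\end{IEEEproof}

Taking $h_k\in\{0,1\}$, and then $C_1$ large enough, we get for $n_0/2\le k\le n$
\begin{equation}\label{counts}
|m_k(x)-\mu(x)k|\preceq\sqrt{\tau\mu(x)k},\qquad m_k(x)\ge\mu(x)k/2 .
\end{equation}
We may also assume that $n_0\ge\max\{2\bar\tau,b\}$ and that $\tau\eta\le1$ for $s\ge n_0$.

We now choose the Brownian motions in \eqref{G}. The samples can be generated by drawing, independently for each $x$, an i.i.d.\ list of next states, and using its $m$-th entry at the $m$-th visit to $x$. Apply Theorem~\ref{tools}(b), separately for each $x$, to the values of
\[
\xi(x,j)=r(x,j)+\alpha V^*(j)-r(x)-\alpha(PV^*)(x)
\]
along this list. They are bounded by $2H$. The resulting $W_x$ are independent. We do not add them to $\F_k$.

Call a deterministic function $\rho>0$ an \emph{envelope} if $s^{3/2}\rho(s)$ is nondecreasing and $\|v_k\|+\|y_k\|\preceq\rho(k)$ for $1\le k\le n$.

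\begin{lemma}\label{approx}
If $\rho$ is an envelope, then for $n_0\le s\le n$
\begin{align}
|Z-G|(t,x)&\preceq\sigma(x)\,\eta(\tau N)^{1/4}+\sqrt{\tau\eta}\,\rho(s)+\tau HK/N,\label{ZG}\\
\|u(t)-\bar u(t)\|+\|Z(t)-G(t)\|&\preceq E(s):=H^{3/2}\eta(\tau N)^{1/4}+H\sqrt{\tau\eta}\,\rho(s)+\tau H^2K/N.\label{uu}
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix $x$ and omit it from the notation. Let $\phi_k=\cL v_k-y_k$. If $x$ is visited at step $k$ with next state $j$, let $\xi_k=\xi(x,j)$ and $\xi'_k=\alpha(v_k(j)-Pv_k)$. The update rule gives
\[
y_{k+1}-y_k=\frac{c\,\chi_k}{\mu\,(k+1)}(1+\varepsilon_k)(\xi_k+\xi_k'+\phi_k),
\qquad1+\varepsilon_k=\frac{\mu\,(k+1)}{m_k+b}.
\]
Write $N_k=\mm k$. By \eqref{counts} and Lemma~\ref{bounded}, for $n_0\le k<n$,
\begin{equation}\label{aux}
|\varepsilon_k|\preceq\sqrt{\frac\tau{N_k}}+\frac K{N_k}\le2\sqrt{\frac{\tau K}{N_k}}\le2,\qquad
|\phi_k|\preceq\min\{H,\rho(k)\},\qquad
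|\phi_k-\phi_{k-\bar\tau}|\preceq\frac{\tau HK}{N_k}.
\end{equation}
The last bound holds because at a step $l\ge n_0/2$ every entry of $Q_l$ moves by at most $8Hb/N_l$.

As a function of $s$, $Z$ has the same jumps as $y$. Between integers it satisfies $dZ/ds=-(c/s)(Z+\phi_{\lfloor s\rfloor})$. Let $\omega_k=c(k+1)^{c-1}/s^c$, and let all sums run over $n_0\le k<\lfloor s\rfloor$. Integrating $s^cZ$, we obtain
\begin{equation}\label{Z}
Z(t)=\Big(\frac{n_0}s\Big)^cy_{n_0}+\sum_k\omega_k\frac{\chi_k}\mu(1+\varepsilon_k)(\xi_k+\xi'_k+\phi_k)-\int_{n_0}^s\frac{c\,(s')^{c-1}}{s^c}\phi_{\lfloor s'\rfloor}\,ds'.
\end{equation}
Between consecutive integers the sums depend on $s$ only through a deterministic factor, so tail bounds are needed only at integer $s$. Since $4\le c\le s$,
\begin{equation}\label{weights}
\omega_k\Big(\frac sk\Big)^3\le\frac{8c}s,\qquad
\sum_k\omega_k\Big(\frac sk\Big)^3\le C,\qquad
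\sum_k\omega_k\Big(\frac sk\Big)^3\frac{\chi_k}\mu\preceq1 .
\end{equation}
The third bound follows from the first two, Lemma~\ref{sampling} and $\tau\eta\le1$. We will also use $c/(\mu s)\le\eta\le4K/N$ and $\rho(k)\le(s/k)^{3/2}\rho(s)$. We estimate \eqref{Z} in five parts.

\emph{1) Initial term and discretization.} The first term of \eqref{Z} is at most $4Hn_0/s\preceq\tau HK/N$. On $[k,k+1]$, the weight in the integral differs from $\omega_k$ by at most $(c/k)\omega_k$, and $[\lfloor s\rfloor,s]$ has total weight at most $c/s$. So replacing the integral by $\sum_k\omega_k\phi_k$ costs at most $CHc/s\le CHK/N$.

\emph{2) Error in the step-size.} By \eqref{aux} and \eqref{weights},
\[
\sum_k\omega_k\frac{\chi_k}\mu|\varepsilon_k\phi_k|\preceq\sqrt{\tau/N}\,\rho(s)+HK/N .
\]

\emph{3) Secondary noise.} The terms $\omega_k(\chi_k/\mu)\big(\varepsilon_k\xi_k+(1+\varepsilon_k)\xi'_k\big)$ are martingale differences. Put $\bar\rho=\rho(s)+H\sqrt{\tau K/N}$. The last bracket is $\preceq(s/k)^{3/2}\bar\rho$ in absolute value. By \eqref{weights}, the terms are $\preceq\eta\bar\rho$ and the sum of their conditional variances is $\preceq\eta\bar\rho^2$. By Theorem~\ref{tools}(a), their sum is $\preceq\sqrt\eta\,\bar\rho\preceq\sqrt\eta\,\rho(s)+\tau HK/N$ in absolute value.

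\emph{4) Irregular visits.} In $\sum_k\omega_k(\chi_k/\mu-1)\phi_k$, replacing $\phi_k$ by $\phi_{k-\bar\tau}$ costs $\preceq\tau HK/N$, by \eqref{aux} and \eqref{weights}. Lemma~\ref{sampling} applies to the new sum with $\bar h_k\preceq\omega_k(s/k)^{3/2}\rho(s)$. It gives a bound $\preceq\sqrt{\tau\eta}\,\rho(s)$.

\emph{5) Main noise.} It remains to compare $\sum_k\omega_k\chi_k\xi_k/\mu$ with $G$. Gaussian tails and the reflection principle give $|W_x(z)-W_x(z')|\preceq\sqrt{1+|z-z'|}$ for all $z,z'\in[0,n]$. With Theorem~\ref{tools}(b) and \eqref{counts}, this yields
\[
\Big|\sum_{0\le l<\lfloor s'\rfloor}\chi_l\xi_l-\sigma W_x(\mu s')\Big|\preceq H+\sigma(\tau\mu s)^{1/4}\qquad(n_0\le s'\le s).
\]
The weight $c(s')^{c-1}/s^c$ is increasing and at most $c/s$. Integration by parts therefore shows that our sum differs from the part of \eqref{G} over $[n_0,s]$ by
\[
\preceq\frac{c}{\mu s}\big(H+\sigma(\tau\mu s)^{1/4}\big)\le\eta H+\sigma\eta(\tau N)^{1/4}.
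\]
The rest of \eqref{G} equals $(n_0/s)^cG(t_0)$, which is $\preceq Hn_0/s$ in absolute value. This proves \eqref{ZG}.

For \eqref{uu}, apply Lemma~\ref{flow} on $[t_0,t]$ with $\varphi_1,\varphi_2$ read off from \eqref{ZG}. At an earlier time $t'=b\log s'$, the functions $\varphi_1^2$ and $\varphi_2$ exceed their final values by a factor of at most $(s/s')^2\le e^{(t-t')/(2H)}$. So the two integral terms are at most $\sqrt{2H\Sigma}\,\varphi_1(t)$ and $2H\varphi_2(t)$. By Lemma~\ref{gflow}, the initial term is $\preceq H^{3/2}n_0/s\preceq\tau H^2K/N$. Lemma~\ref{variance} completes the proof.
\end{IEEEproof}

We can now prove the upper bounds.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for Algorithm~\ref{alg}, in both sampling models, for every MDP, every $w\ge1$ and every $\delta\in(0,1)$. Let $K=\max\{H,w\}$, $L=\log(8D/\delta)$ and
\[
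N=\mm n\ \ge\ N_*:=C\,wH^2K^2\tau^2\log^C(8Dn/\delta).
\]
Then, with probability at least $1-\delta$,
\[
\|V_n-V^*\|\le C\sqrt{\max\Big\{\frac Hw,\frac wH\Big\}}\;\epsilon_n,\qquad
\|V^*-V^{\pi_n}\|\le C\max\Big\{1,\frac Hw\Big\}\,\epsilon_n,
\]
where
\[
\epsilon_n=\sqrt{\frac{H\Sigma L}N}+\sqrt{\frac{H^3}N}\Big(\frac{N_*}N\Big)^{1/4}\le5\sqrt{\frac{H^3L}N}.
\]
Moreover, $Q_n\to Q^*_w$ almost surely.
\end{theorem}
\begin{IEEEproof}
The assumption implies that $n\ge n_0$. For a general index $s$, with $N=\mm s$ as before, define
\[
\Lambda=H\sqrt{K/N},\qquad\theta=H\sqrt{wK\tau/N},\qquad\kappa=\big(wH^2K^2\tau^2/N\big)^{1/4}.
\]
Using $w\eta=4K/N$ and $1\le w\le K$, we check directly that
\begin{equation}\label{algebra}
\theta^2\le\Lambda\kappa^2,\qquad\theta\sqrt K\le\kappa^2,\qquad wE(s)\le4\Lambda\kappa+2\theta\rho(s)+\theta^2 .
\end{equation}

Let $f=\Lambda(\sqrt K+\kappa+\kappa^2)$. We claim that $\rho_j=f+H\theta^j$ is an envelope for $j=0,1,2,3$. Each $\rho_j$ is a sum of powers of $s$ with exponents in $[-3/2,0]$, and $\rho_0$ is an envelope by Lemma~\ref{bounded}. Suppose that $\rho_j$ is an envelope. At integer indices $k\in[n_0,n]$, Lemmas~\ref{variance} and~\ref{gflow} with $q=C\ell$ give
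\[
\|G\|+\|\bar u\|+w\|\dot{\bar u}\|\preceq H\sqrt{K\eta}\le2\Lambda\sqrt K .
\]
Since $v=u+w\cR(u,Z)$ and $y=Z+\cL u$, it follows from \eqref{lip}, \eqref{uu} and \eqref{algebra} that
\[
\|v_k\|+\|y_k\|\preceq f+\theta f+H\theta^{j+1}.
\]
Where $\theta\le1$, the right side is at most $2\rho_{j+1}$. Where $\theta>1$, and also for $k<n_0$, we have $1\preceq\theta$, and Lemma~\ref{bounded} gives $\|v_k\|+\|y_k\|\preceq H\theta^{j+1}$. This proves the claim.

Now take $\rho=\rho_3$ and $s=n$, where $\kappa\le1$. By \eqref{algebra},
\[
\theta f\le3\Lambda\kappa^2,\qquad H\theta^4\le(K\theta^2)\,\theta^2\le\Lambda\kappa^6,
\]
so $wE(n)\le C\Lambda\kappa$. Write $R=\cR(u,Z)$. If the constant in $N_*$ is large enough to absorb the factor hidden in \eqref{uu}, then with probability at least $1-\delta/2$, at time $T=b\log n$,
\begin{equation}\label{remainder}
\|u-\bar u\|+\|Z-G\|+\|R-\dot{\bar u}\|\le\frac{\Lambda}{w}\Big(\frac{N_*}N\Big)^{1/4}.
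\end{equation}
By Lemma~\ref{gflow} with $q=L$ and Markov's inequality, with probability at least $1-3\delta/8$,
\begin{equation}\label{leading}
\|X(T)\|\le C\sqrt L,\qquad\|\bar u(T)\|\le C\sqrt{H\Sigma\eta L},\qquad\|\dot{\bar u}(T)\|\le C\sqrt{\Sigma\eta L/w}.
\end{equation}
Assume \eqref{remainder} and \eqref{leading}. Since $v_n=u+wR$ and $\eta=4K/(wN)$,
\[
\|v_n\|\le C\sqrt{K\Sigma\eta L}+\Lambda(N_*/N)^{1/4}\le C\frac K{\sqrt{wH}}\,\epsilon_n .
\]
This is the first bound, because $K^2/(wH)=\max\{H/w,w/H\}$.

For $\pi=\pi_n$, Lemma~\ref{identity} gives $\Delta^\pi=Z^\pi-R-(I-\alpha P^\pi)u$. By \eqref{loss},
\[
V^*-V^\pi=(I-\alpha P^\pi)^{-1}(Z^\pi-R)-u .
\]
The Cauchy--Schwarz inequality gives $\|(I-\alpha P^\pi)^{-1}\sigma^\pi\|\le\sqrt{H\Sigma}$. Hence, by \eqref{OU},
\begin{align*}
\|V^*-V^\pi\|&\le\sqrt{H\Sigma\eta}\,\|X(T)\|+H\|Z-G\|+H\|R\|+\|u\|\\
&\le C\sqrt{H\Sigma\eta L}\,\big(1+\sqrt{H/w}\big)+\frac{H\Lambda}{w}\Big(\frac{N_*}N\Big)^{1/4}\le C\frac Kw\,\epsilon_n .
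\end{align*}
This is the second bound. The bound on $\epsilon_n$ follows from Lemma~\ref{variance}.

Finally, take $\delta=n^{-2}$. For all large $n$ we have shown that $\|y_n\|\preceq\rho_3(n)$ with probability at least $1-n^{-2}$, and $\rho_3(n)=O(n^{-1/2})$. The Borel--Cantelli lemma gives $y_n\to0$ almost surely.
\end{IEEEproof}

For $w=H$, the theorem says that both errors are at most $\epsilon$, with probability at least $1-\delta$, after
\[
\frac{CH^3\log(8|S||A|/\delta)}{\mm\,\epsilon^2}+\widetilde O\Big(\frac{H^5\tau^2}{\mm}\Big)
\]
steps. In the synchronous model the first term matches the lower bound of \cite{zurek} up to a constant. By Lemma~\ref{variance}, the leading term of $\epsilon_n$ is also at most $2H\sqrt{(1+\mathrm{sp}(V^*))L/N}$.

\section{Examples and Lower Bounds}
In this section we show that no other step-size sequence improves the dependence on $H$ and $w$. We consider synchronous SOR Q-learning with $Q_0=0$, arbitrary deterministic step-sizes $\g_k\in[0,1/w]$, and a fixed rule for breaking ties. Let $\mathcal E^V_n$ and $\mathcal E^\pi_n$ be the suprema of $\E\|V_n-V^*\|$ and $\E\|V^*-V^{\pi_n}\|$ over all MDPs with discount factor $\alpha$, at most three states and at most two actions.

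All our examples have a state $0$ and two absorbing states $+$ and $-$, where every action earns $r_+$ and $r_-$ respectively. Unless stated otherwise, $r_\pm=\pm1$. Define
\[
\beta_k=w\g_k,\qquad p_k=\prod_{l<k}\Big(1-\frac{\beta_l}H\Big),\qquad h_k=H(1-p_k),\qquad\lambda_{l,k}=\g_l\prod_{l<j<k}(1-\g_j).
\]
Then $V_k(\pm)=r_\pm h_k$. Let $U_k=\sum_{l<k}\lambda_{l,k}V_l(0)$, and let $j^a_l$ be the next state drawn for $(0,a)$ at step $l$. Unrolling the update gives
\begin{equation}\label{unroll}
Q_k(0,a)=w\sum_{l<k}\lambda_{l,k}\big(r(0,a)+\alpha V_l(j_l^a)\big)+(1-w)U_k,\qquad U_{k+1}=(1-\g_k)U_k+\g_kV_k(0).
\end{equation}
By the \emph{mass} of a set of steps we mean the sum of $\beta_k$ over it. We will use that $1-z\ge e^{-2z}$ for $0\le z\le1/2$.

The first lemma measures the overestimation caused by the maximum. This is the mechanism used for Q-learning in \cite{li}.

\begin{lemma}\label{over}
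If $w\le H/4$ and $n\ge H^4$, then $\mathcal E_n^V\ge c_0H^2/\sqrt{wn}$.
\end{lemma}
\begin{IEEEproof}
At state $0$, let both actions earn zero, stay with probability $\alpha$, and move to each of $\pm$ with probability $1/(2H)$. Then $V^*(0)=0$. If the first $n$ steps have mass below $4H$, the error at $+$ is $Hp_n\ge e^{-8}H$, and we are done. So assume that their mass is at least $4H$.

Let $\vartheta=1-\alpha^2\le2/H$. The variables $M_k^a=\alpha\sum_{l<k}\lambda_{l,k}\big(V_l(j^a_l)-\alpha V_l(0)\big)$ are sums of martingale differences. By \eqref{unroll},
\[
V_k(0)=(1-w\vartheta)U_k+w\max_aM_k^a,\qquad U_{k+1}=(1-\beta_k\vartheta)U_k+\beta_k\max_aM^a_k .
\]
Put $g_k=\E\max_aM_k^a=\frac12\E|M^1_k-M^2_k|$. Since $w\vartheta\le1/2$,
\begin{equation}\label{bias}
\E V_n(0)\ge\tfrac12\E U_n=\tfrac12\sum_{k<n}\beta_kg_k\prod_{k<l<n}(1-\beta_l\vartheta).
\end{equation}

Let $m=\lceil H/w\rceil$. Going backwards from $n$, cut off consecutive blocks of steps $B_1,\dots,B_{m+1}$, each with mass in $[w,2w]$. Their total mass is at most $3H$. They are preceded by mass at least $H$, so $h_l\ge H/2$ on them. Fix $j\le m$ and $k\in B_j$. Let $B$ be the set of steps $l<k$ in $B_j\cup B_{j+1}$, and let $n_j=|B_j|+|B_{j+1}|$. Then $\sum_{l\in B}\lambda_{l,k}\ge1-1/e\ge1/2$. We claim that
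\begin{equation}\label{gk}
g_k\ge c_0\min\big\{1/H,\sqrt{H/n_j}\big\}.
\end{equation}

Let $I_l$ indicate that $j_l^2=0$ and that $j_l^1$ is the absorbing state whose sign is opposite to that of $V_l(0)$, counting zero as positive. Given the past, this has probability $\varpi=\alpha/(2H)$, so the $I_l$ are i.i.d. If $l\in B$ and $I_l=1$, the $l$-th martingale difference in $M_k^1-M_k^2$ has absolute value at least $\lambda_{l,k}H/4$. There are two cases.

Suppose that $\lambda_{l,k}\ge\varpi/32$ for some $l\in B$. The mean absolute value of a sum of martingale differences is at least half that of any one of them. So $g_k\ge c_0/H$.

Otherwise, Chebyshev's inequality gives $\sum_B\lambda_{l,k}I_l\ge\varpi/4$ with probability at least $3/4$. Markov's inequality gives $\sum_BI_l\le4\varpi n_j$ with probability at least $3/4$. On both events, $\sum_B\lambda_{l,k}^2I_l\ge\varpi/(64n_j)$ by the Cauchy--Schwarz inequality. Burkholder's inequality \cite{burk} states that a sum $M$ of martingale differences $d_l$ satisfies $z\Pr(\sum_ld_l^2>z^2)\le3\E|M|$ for all $z>0$. It gives $g_k\ge c_0\sqrt{H/n_j}$, which proves \eqref{gk}.

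Since $\sum_jn_j\le2n$, at least half of the blocks $B_1,\dots,B_m$ have $n_j\le4nw/H$. These blocks have total mass at least $H/2$. On them $g_k\ge c_0H/\sqrt{wn}$, because $n\ge H^4$, and the products in \eqref{bias} are at least $e^{-12}$. The lemma follows from \eqref{bias}.
\end{IEEEproof}

The next lemma shows that the step-sizes cannot always be small.

\begin{lemma}\label{steps}
Suppose that $\mathcal E_n^V$ or $\mathcal E_n^\pi$ is $O(n^{-1/2})$. Then for infinitely many $n$ there is a block $B=\{m,\dots,n-1\}$ such that
\[
\sum_{m<l<n}\beta_l\le\frac14,\qquad\sum_{l\in B}\beta_l^2\ge\frac K{80n},\qquad h_m\ge\frac H2 .
\]
\end{lemma}
\begin{IEEEproof}
The assumption implies that some step-size is positive. Let $\g_{l_0}$ be the first one. For $k>l_0$, let $\bar p_k$ be the mean of $p_0,\dots,p_{k-1}$ with weights proportional to $\lambda_{l,k}$. As $p_k$ is nonincreasing, so is $\bar p_k$. Also $\bar p_n\ge\max\{p_n,\lambda_{l_0,n}\}$, and therefore
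\[
\bar p_n\ge\g_{l_0}\prod_{l<n}(1-\beta_l/K)\ge\g_{l_0}\exp\Big(-\frac2K\sum_{l<n}\beta_l\Big).
\]
Take $r_+=1/H$, $r_-=0$ and $\Delta=\alpha\bar p_n/2$. At state $0$, action 1 earns zero and moves to $+$, while action 2 earns $\alpha-\Delta$ and moves to $-$. Then $V^*(0)=\alpha$. By \eqref{unroll},
\[
Q_k(0,1)-Q_k(0,2)=w\sum_{l<k}\lambda_{l,k}(\Delta-\alpha p_l).
\]
So action 2 is greedy for all $k\le n$, and it is the only greedy action at $k=n$. By \eqref{split}, $V_n(0)\le\alpha-\Delta$. Both errors are thus at least $\Delta$, and the assumption forces $\sum_{l<n}\beta_l\ge\frac K4\log n-O(1)$.

Consequently, infinitely many intervals $[2^j,2^{j+1})$ have mass at least $K/6$. Split such an interval into $\lfloor K/2\rfloor$ nearly equal intervals. For large $j$, one of them has mass at least $1/3$ and length at most $5\cdot2^j/K$. Let $B$ be its shortest final segment with mass at least $1/4$. The first property holds by minimality and the second by the Cauchy--Schwarz inequality. The third holds for large $j$ because $p_k\to0$.
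\end{IEEEproof}

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ such that, for every $w\ge1$ and every sequence $\g_k\in[0,1/w]$:
\begin{itemize}
\item[(a)] for all $n\ge H^4$, $\ \mathcal E^V_n\ge c_0\sqrt{H^3\max\{1,H/w\}/n}\ $ and $\ \mathcal E_n^\pi\ge c_0\sqrt{H^3/n}$;
\item[(b)] $\limsup_n\sqrt n\,\mathcal E_n^V\ge c_0H\sqrt K\ $ and $\ \limsup_n\sqrt n\,\mathcal E_n^\pi\ge c_0H^2\sqrt K/w$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) By Lemma~\ref{over}, it is enough to bound both errors below by $c_0\sqrt{H^3/n}$. This holds for every algorithm, by the usual two-point argument \cite{azar}. In the example of Lemma~\ref{over}, let action $a$ move to $\pm$ with probability $(1\pm\theta_a)/(2H)$. Always using it has value $\theta_aH\alpha/(1+\alpha)$ at state $0$. Let $\theta=\frac14\sqrt{H/n}$, and take $(\theta_1,\theta_2)$ to be $(0,0)$, $(\theta,0)$ or $(0,\theta)$. The Kullback--Leibler divergence of the samples in each of the last two cases from the first is at most $n\theta^2/H=1/16$. By Pinsker's inequality the three laws are within $1/2$ of each other in total variation. The first two optimal values differ by at least $\theta H/3$. The last two MDPs have different optimal actions, and a wrong choice costs at least $\theta H/3$. So both errors are at least $c_0\theta H$.

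(b) In each claim we may assume that the upper limit is finite. Take $n$ and $B$ from Lemma~\ref{steps}. By symmetry and the Paley--Zygmund inequality, a nonzero weighted sum of independent uniform signs exceeds half its standard deviation with probability at least $3/32$.

First let there be a single action, which at state $0$ earns zero and moves to a uniformly random sign $\varsigma_k$. Then $V^*(0)=0$ and
\[
V_{k+1}(0)=(1-\beta_k)V_k(0)+\alpha\beta_kh_k\varsigma_k .
\]
For $l\in B$, the coefficient of $\varsigma_l$ in $V_n(0)$ is at least $3H\beta_l/16$. Hence $\E|V_n(0)|\ge c_0H\sqrt{K/n}$.

Now add a second action, which stays at $0$ and earns $-\Delta<0$. Choosing it costs $H\Delta$. Define
\[
F_k=\sum_{l<k}\lambda_{l,k}h_l\varsigma_l,\qquad Y_0=0,\qquad Y_{k+1}=(1-\beta_k)Y_k+\beta_kF_k .
\]
From \eqref{unroll} and $V_k(0)\ge Q_k(0,1)$ we get $U_{k+1}\ge(1-\beta_k)U_k+\alpha\beta_kF_k$. Thus $U_k\ge\alpha Y_k$, and
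\[
Q_n(0,2)-Q_n(0,1)\ge w\big(\alpha(\alpha Y_n-F_n)-\Delta\big).
\]
The variable $\alpha Y_n-F_n$ is a weighted sum of the signs and does not depend on $\Delta$. For $l\in B$, the coefficient of $h_l\varsigma_l$ is at least $3\g_l/4$ in $F_n$, and at most $\g_l\sum_{l<k<n}\beta_k\le\g_l/4$ in $Y_n$. So the standard deviation of $\alpha Y_n-F_n$ is at least $\bar s=\frac H{4w}\sqrt{K/(80n)}$. Take $\Delta=\bar s/4$, which is at most one for large $n$. Then action 2 is the only greedy action with probability at least $3/32$, and $\mathcal E_n^\pi\ge3H\Delta/32$.
\end{IEEEproof}

\begin{corollary}\label{cor}
Up to absolute constants, for all $H\ge2$ and $w\ge1$,
\[
\inf_{(\g_k)}\limsup_{n\to\infty}n(\mathcal E^V_n)^2\asymp H^3\max\Big\{\frac Hw,\frac wH\Big\},\qquad
\inf_{(\g_k)}\limsup_{n\to\infty}n(\mathcal E^\pi_n)^2\asymp H^3\max\Big\{1,\frac Hw\Big\}^2 .
\]
The step-sizes of Algorithm~\ref{alg} attain both orders.
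\end{corollary}
\begin{IEEEproof}
For the lower bound on values, use Theorem~\ref{lower}(a) if $w\le H$ and (b) if $w\ge H$. For policies, use (b) if $w\le H$ and (a) if $w\ge H$. For the upper bounds, note that $D\le6$ and that, for large $n$, Theorem~\ref{main} applies to every $\delta\ge1/n$. Integrate its tail bounds, using that both errors are always at most $2H$.
\end{IEEEproof}

The MDPs used in Theorem~\ref{lower}(a) have $w^*\ge H/2$. So, also among the MDPs with self-loops considered in \cite{sor}, a relaxation factor $w\le H/2$ divides the worst-case number of samples for value estimation by a factor of exactly the order $w$.

\section{Conclusions and Future Work}
We determined the rate of convergence of SOR Q-learning for every relaxation factor $w\ge1$. The threshold $w^*$ plays no part in it. The best factor is of order $1/(1-\alpha)$, and with it the last iterate and its greedy policy are minimax optimal up to a constant.

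Several questions remain. We do not know how far the burn-in $N_*$ can be reduced. Theorem~\ref{lower}(b) concerns a fixed infinite step-size sequence and, unlike part (a), does not cover step-sizes tuned to a known final time. Lemma~\ref{gauss} uses convexity, so our proof does not extend to zero-sum games. The average cost and risk-sensitive problems raised in \cite{sor} are also not treated here.

\begin{thebibliography}{99}
\bibitem{reetz} D. Reetz, ``Solution of a Markovian decision problem by successive overrelaxation,'' \emph{Z. Oper. Res.}, vol. 17, 1973.
\bibitem{sor} C. Kamanchi, R. B. Diddigi and S. Bhatnagar, ``Successive over-relaxation Q-learning,'' \emph{IEEE Control Syst. Lett.}, vol. 4, 2020. arXiv:1903.03812.
\bibitem{watkins} C. Watkins and P. Dayan, ``Q-learning,'' \emph{Mach. Learn.}, vol. 8, 1992.
\bibitem{azar} M. G. Azar, R. Munos and H. J. Kappen, ``Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model,'' \emph{Mach. Learn.}, vol. 91, 2013.
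\bibitem{zurek} M. Zurek and Y. Chen, ``Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL,'' arXiv:2611.19566, 2026.
\bibitem{li} G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi, ``Is Q-learning minimax optimal? A tight sample complexity analysis,'' \emph{Oper. Res.}, vol. 72, 2024.
\bibitem{sidford} A. Sidford, M. Wang, X. Wu, L. F. Yang and Y. Ye, ``Near-optimal time and sample complexities for solving Markov decision processes with a generative model,'' \emph{NeurIPS}, 2018.
\bibitem{wainwright} M. J. Wainwright, ``Variance-reduced Q-learning is minimax optimal,'' arXiv:1906.04697, 2019.
\bibitem{jin} Y. Jin, I. Karmarkar, A. Sidford and J. Wang, ``Truncated variance reduced value iteration,'' arXiv:2405.12952, 2024.
\bibitem{liasync} G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen, ``Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
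\bibitem{chen} Z. Chen, C. Lu and Z. Zhang, ``Optimal model-free sample complexity for time-homogeneous MDPs,'' arXiv:2612.20059, 2026.
\bibitem{zap} A. M. Devraj and S. Meyn, ``Zap Q-learning,'' \emph{NeurIPS}, 2017.
\bibitem{pr} X. Li, W. Yang, J. Liang, Z. Zhang and M. I. Jordan, ``A statistical analysis of Polyak--Ruppert averaged Q-learning,'' \emph{AISTATS}, 2023.
\bibitem{gsql} I. John, C. Kamanchi and S. Bhatnagar, ``Generalized speedy Q-learning,'' arXiv:1911.00397, 2019.
\bibitem{dsor} S. R. Shreyas, ``Double successive over-relaxation Q-learning with an extension to deep reinforcement learning,'' arXiv:2409.06356, 2024.
\bibitem{baird} L. C. Baird, \emph{Reinforcement Learning Through Gradient Descent}. Ph.D. thesis, Carnegie Mellon University, 1999.
\bibitem{dpp} M. G. Azar, V. G\'omez and H. J. Kappen, ``Dynamic policy programming,'' \emph{J. Mach. Learn. Res.}, vol. 13, 2012.
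\bibitem{vieillard} N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos and M. Geist, ``Leverage the average: An analysis of KL regularization in reinforcement learning,'' \emph{NeurIPS}, 2020.
\bibitem{kozuno} T. Kozuno et al., ``KL-entropy-regularized RL with a generative model is minimax optimal,'' arXiv:2205.14211, 2022.
\bibitem{pisier} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math., vol. 1206. Springer, 1986.
\bibitem{uz} A. S. \"Ust\"unel and M. Zakai, \emph{Transformation of Measure on Wiener Space}. Springer, 2000.
\bibitem{freedman} D. A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol. 3, 1975.
\bibitem{sakh} A. I. Sakhanenko, ``Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed,'' \emph{Trudy Inst. Mat. (Novosibirsk)}, vol. 3, 1984.
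\bibitem{zaitsev} A. Yu. Zaitsev, ``The accuracy of strong Gaussian approximation for sums of independent random vectors,'' \emph{Russian Math. Surveys}, vol. 68, 2013.
\bibitem{levin} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. Amer. Math. Soc., 2017.
\bibitem{burk} D. L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Ann. Probab.}, vol. 1, 1973.
\end{thebibliography}
\end{document}
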